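\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{\bf A Short Proof of Wilks' Theorem for Adjusted Jackknife Empirical Likelihood}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent Abstract: The adjusted jackknife empirical likelihood (AJEL) statistic of Chen and Ning (2016) has a chi-square limit for one-sample and two-sample U-statistics. We prove both cases by one short argument under a finite second moment. The pseudo-values are controlled by counting overlapping index sets. The likelihood ratio is then placed between two explicit expressions, so that its maximizer never has to be studied. The only limit theorems used are the law of large numbers and the central limit theorem for independent variables. The argument covers any fixed number of samples, with no restriction on the ratios of their sizes.

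\section{Introduction}
Empirical likelihood (EL), due to Owen (1988, 1990), gives a nonparametric likelihood ratio for which Wilks' theorem holds. Jing et al. (2009) applied it to the jackknife pseudo-values of a U-statistic and obtained the jackknife empirical likelihood (JEL). Chen et al. (2008) showed that one artificial observation keeps the EL constraints feasible. Chen and Ning (2016) combined the two constructions into the AJEL and stated Wilks' theorem for one and two samples. Their proof, written for one sample, takes from Jing et al. (2009) three lemmas on the mean, the variance and the maximum of the pseudo-values. It then bounds the Lagrange multiplier, expands it, and substitutes the expansion into the likelihood.

Parts of this argument have been streamlined elsewhere. Peng and Schick (2013, Section 5) reduced the EL expansion to deterministic inequalities, proved through a convex hull lemma and estimates of the multiplier. Duchi et al. (2021) and Namkoong (2026) work with the weights instead, and compare EL with its least-squares version, the Euclidean likelihood. The two objective functions are close only near the uniform weights, so such a comparison must also dispose of the remaining weights. Either route leaves the dependence of the pseudo-values to be dealt with. For this, Peng and Tan (2018) compare the pseudo-values with independent variables by means of the Hoeffding decomposition.

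In this paper, we prove the whole theorem from two elementary lemmas. The first makes the comparison with independent variables by a union bound, for all degrees and any number of samples at once. The second uses a single explicit vector $u$ twice: the weights $1-u_i$ bound the likelihood ratio from below, and the factors $1+u_i$ bound it from above over all feasible weights. No result on EL, U-statistics or the jackknife is assumed.

Several ingredients are borrowed. Projecting a U-statistic and sorting pairs of terms by their overlap go back to Hoeffding (1948). The partial averages $A_i$ below are those of Sen (1960), and their connection with the jackknife is classical; see Arvesen (1969). The weights $1-u_i$ are the Euclidean likelihood weights, and the upper bound is an instance of weak convex duality; see Owen (2001, Chapter 3) for both notions. Passing to a nearby independent array through its Euclidean distance and its sum is done by Peng and Schick (2013, Section 6). Our contribution is the short argument that they give together.

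Section 2 states the theorem, and Section 3 compares the proof with the earlier ones. All proofs are in the Appendix.

\section{Adjusted Jackknife Empirical Likelihood}
Consider $K$ independent random samples of sizes $n_1,\ldots,n_K$, listed together as $Z_1,\ldots,Z_n$. The cases of Chen and Ning (2016) are $K=1$ and $K=2$. Let the kernel $h$ take $m_j$ arguments from sample $j$, where $1\le m_j<n_j$, and be symmetric within each sample. Put $m=\sum_j m_j$. Let $\mathcal S$ be the family of index sets having $m_j$ members in sample $j$ for every $j$, and let $h_S$ be the kernel evaluated at the observations indexed by $S$. The U-statistic and the parameter are
\[
U_n=\frac1{|\mathcal S|}\sum_{S\in\mathcal S}h_S,\qquad \theta=\E h_S .
\]
For an index $i$ in sample $j$ and any $S\ni i$, write
\[
\pi_i=\frac{m_j}{n_j},\qquad f_i=\E(h_S\mid Z_i)-\theta,\qquad \sigma_j^2=\E f_i^2 .
\]
Thus $\pi_i$ is the proportion of the sets in $\mathcal S$ that contain $i$.

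The pseudo-values are
\begin{equation}\label{pseudo}
\widehat V_i=nU_n-(n-1)U^{(-i)},\qquad
U^{(-i)}=\frac{1}{(1-\rho_i)|\mathcal S|}\sum_{S\not\ni i}h_S .
\end{equation}
Two conventions are in use, and we allow either. Taking $\rho_i=\pi_i$ for all $i$ recomputes the $K$-sample statistic without $Z_i$. Taking $\rho_i=m/n$ for all $i$ treats $U_n$ as a statistic of degree $m$ in the pooled sample (Jing et al. 2009; Garg et al. 2024). They coincide when $K=1$.

Put $g_i=\widehat V_i-\E\widehat V_i$ for $i\le n$. Here $\E\widehat V_i$ is $\theta$ under the first convention and a known multiple of $\theta$ under the second. Under both, $\sum_{i\notin S}(1-\rho_i)^{-1}=n$ for every $S\in\mathcal S$. Hence $\sum_iU^{(-i)}=nU_n$, and
\begin{equation}\label{sum}
\sum_{i=1}^n g_i=n(U_n-\theta).
\end{equation}

For $x\in\mathbb R^N$, writing $w_i$ for $N$ times the probability assigned to $x_i$, the EL ratio is
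\[
\mathcal R(x)=\sup\Big\{\prod_{i=1}^N w_i:\ w_i>0,\ \sum_{i=1}^N w_i=N,\ \sum_{i=1}^N w_ix_i=0\Big\},
\]
with $\sup\emptyset=0$. Given an added value $g_{n+1}$, the AJEL ratio is
\[
R(\theta)=\mathcal R(g_1,\ldots,g_{n+1}).
\]
All limits are taken as $\min_jn_j\to\infty$, with the kernel and the $K$ distributions fixed.

\begin{theorem}
Suppose that $\E h_S^2<\infty$ and $\sigma_j^2>0$ for every $j$, and let $s^2=\sum_j m_j^2\sigma_j^2/n_j$. If $g_{n+1}=o_p(ns)$, then
\[
-2\ln R(\theta)\rightarrow\chi_1^2\quad\mbox{in distribution.}
\]
In particular, this holds in each of the following cases:
\begin{itemize}
\item[(a)] $g_{n+1}=-a_n(U_n-\theta)$ and $a_n=o_p(n)$;
\item[(b)] $g_{n+1}=-a_nU_n-\theta$ and $a_n=o_p(n^{1/2})$.
\end{itemize}
\end{theorem}

Case (a) is the theorem of Chen and Ning (2016), with the adjustment and the rate used in their proof. It includes the range $a_n=o_p(n^{2/3})$ given in their text. When $a_n>0$, the weights proportional to $(a_n,\ldots,a_n,n)$ are feasible by (\ref{sum}), so this statistic is finite for every sample.

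\begin{remark}
Equations (1) and (2) of Chen and Ning (2016), read literally, add the value in (b) rather than the value in (a). The Theorem covers their choice $a_n=(\ln n)/2$ under both readings. The literal reading does not allow the whole range $o_p(n^{2/3})$: if $K=1$, $\theta\ne0$ and $a_n/\sqrt n\to\infty$, the value in (b) gives $-2\ln R(\theta)\to\infty$ in probability.
\end{remark}

\section{Discussion}
The proof shortens both halves of the usual argument. On the side of the pseudo-values, Lemma \ref{count} takes the place of the central limit theorem for U-statistics, the consistency of the jackknife variance and the bound on the largest pseudo-value, in their one-sample and two-sample versions. It needs neither the higher Hoeffding components nor an exact variance formula. On the side of the likelihood, inequality (\ref{sandwich}) takes the place of the convex hull argument and of the existence, rate and expansion of the multiplier. Its upper bound holds for all feasible weights, so there is also no need to show that the optimal weights are nearly uniform. The results of Peng and Schick (2013) and Namkoong (2026) are more general in other directions, such as growing dimension and other divergences, which we do not consider.

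If the added coordinate is omitted, the same proof gives Wilks' theorem for the unadjusted JEL. It does so without the assumption, made for example by Garg et al. (2024, Theorem 2.2), that the sample sizes have the same order.

\section*{Appendix}
Let
\[
\varepsilon=\sum_{i=1}^n\pi_i^2=\sum_{j=1}^K\frac{m_j^2}{n_j}.
\]
Then $\varepsilon\to0$ and $s^2\ge\varepsilon\min_j\sigma_j^2$. We write $\|\cdot\|$ for the Euclidean norm.

\begin{lemma}\label{count}
If $\E h_S^2<\infty$, the differences $r_i=g_i/n-\pi_if_i$ satisfy
\[
\E\Big(\sum_{i=1}^n r_i\Big)^2=O(\varepsilon^2),\qquad \E\sum_{i=1}^n r_i^2=O(\varepsilon^2).
\]
\end{lemma}

\begin{proof}
Adding a constant to $h$ changes neither $g_i$ nor $f_i$, so assume $\theta=0$. Let $P^*$ refer to two independent uniform draws $S,T$ from $\mathcal S$. We have $P^*(i\in S\cap T)=\pi_i^2$, and $P^*(l\in S\mid i\in S)\le\pi_l$ for $l\ne i$. The union bound gives
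\begin{equation}\label{overlap}
\begin{gathered}
P^*(S\cap T\neq\emptyset)\le\varepsilon,\qquad
P^*(|S\cap T|\ge2\mid i\in S\cap T)\le\varepsilon,\\
P^*(|S\cap T|\ge2)\le\sum_i\pi_i^2\,\varepsilon=\varepsilon^2 .
\end{gathered}
\end{equation}
Let $A_i$ be the average of $h_S$ over the sets $S\ni i$. Consider the following three averages, the last of which comes from (\ref{sum}).
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}\hline
Average & Terms & Range & Orthogonal when\\ \hline
$(1-\rho_i)U^{(-i)}$ & $h_S\,I\{i\notin S\}$ & all $S$ & $S\cap T=\emptyset$\\
$A_i-f_i$ & $h_S-f_i$ & $S\ni i$ & $S\cap T=\{i\}$\\
$\sum_l r_l$ & $h_S-\sum_{l\in S}f_l$ & all $S$ & $|S\cap T|\le1$\\ \hline
\end{tabular}
\end{center}
The orthogonality has the same reason in each row: given the shared observation, if there is one, the terms for $S$ and $T$ are independent and have mean zero. The second moments of all terms are bounded by a constant. By the Cauchy--Schwarz inequality, the mean square of each average is at most that constant times the proportion of nonorthogonal ordered pairs. Since $\max_i\rho_i\to0$, (\ref{overlap}) gives, uniformly in $i$,
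\[
\E\big(U^{(-i)}\big)^2=O(\varepsilon),\qquad \E(A_i-f_i)^2=O(\varepsilon),\qquad
\E\Big(\sum_l r_l\Big)^2=O(\varepsilon^2).
\]
Finally, substituting $U_n=\pi_iA_i+(1-\rho_i)U^{(-i)}$ in (\ref{pseudo}) yields
\[
r_i=\pi_i(A_i-f_i)-(\rho_i-1/n)\,U^{(-i)} .
\]
Under either convention $1/n\le\rho_i\le m\pi_i$. Hence $\E r_i^2=O(\pi_i^2\varepsilon)$ uniformly in $i$, and the sum over $i$ is $O(\varepsilon^2)$.
\end{proof}

\begin{lemma}\label{el}
Let $x\in\mathbb R^N$ have coordinates that are not all equal, and put
\[
t=\sum_{i=1}^Nx_i,\qquad z_i=x_i-\frac tN,\qquad u_i=\frac{t z_i}{\|z\|^2},\qquad Q=\frac{t^2}{\|z\|^2}.
\]
If $\delta=\max_i|u_i|\le1/2$, then $|-2\ln\mathcal R(x)-Q|\le2\delta Q$.
\end{lemma}

\begin{proof}
We have $\sum u_i=0$, $\sum u_ix_i=t$ and $\sum u_i^2=Q$. By the first two identities, the weights $1-u_i$ are feasible. On the other hand, every feasible $w$ has $\sum w_iz_i=-t$, and therefore $\sum w_iu_i=-Q$. Since $\ln v\le v-1$,
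\[
\sum\ln\{w_i(1+u_i)\}\le\sum(w_i+w_iu_i-1)=-Q .
\]
These two facts give
\begin{equation}\label{sandwich}
\sum\ln(1-u_i)\ \le\ \ln\mathcal R(x)\ \le\ -Q-\sum\ln(1+u_i).
\end{equation}
As $|\ln(1+v)-v+v^2/2|\le|v|^3$ for $|v|\le1/2$, both ends of (\ref{sandwich}) are within $\sum|u_i|^3\le\delta Q$ of $-Q/2$.
\end{proof}

\begin{proof}[Proof of the Theorem]
Put $y_i=\pi_if_i/s$ for $i\le n$, and $y_{n+1}=0$. These variables are independent and centered, and their variances add up to one. In sample $j$ they are independent copies of $(\omega_j/n_j)^{1/2}\xi_j$, where $\xi_j$ has the fixed law of $f_i/\sigma_j$ and the numbers $\omega_j=m_j^2\sigma_j^2/(n_js^2)$ add up to one. So for every $\eta>0$,
\[
\sum_i\E\big[y_i^2I\{|y_i|>\eta\}\big]\le\sum_{j=1}^K\E\big[\xi_j^2I\{|\xi_j|>\eta\sqrt{n_j}\}\big]\to0 .
\]
This is Lindeberg's condition, and its left side also bounds $\eta^2P(\max_i|y_i|>\eta)$. Together with the law of large numbers in each sample, it gives
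\begin{equation}\label{indep}
\sum_i y_i\xrightarrow{d}N(0,1),\qquad \max_i|y_i|\xrightarrow{p}0,\qquad \|y\|^2\xrightarrow{p}1 .
\end{equation}

Now take $N=n+1$ and $x_i=g_i/(ns)$, so that $R(\theta)=\mathcal R(x)$, and use the notation of Lemma \ref{el}. We have $x_i-y_i=r_i/s$ for $i\le n$, and $x_{n+1}=o_p(1)$. Since $\varepsilon^2/s^2\to0$, Lemma \ref{count} shows that
\[
t=\sum_iy_i+o_p(1),\qquad \|z-y\|\le\|x-y\|+\frac{|t|}{\sqrt N}=o_p(1).
\]
By (\ref{indep}) and the triangle inequality, $t\xrightarrow{d}N(0,1)$, $\max_i|z_i|\xrightarrow{p}0$ and $\|z\|\xrightarrow{p}1$. Therefore $Q\xrightarrow{d}\chi_1^2$ and $\delta\xrightarrow{p}0$. Lemma \ref{el} applies with probability tending to one, and
\[
-2\ln R(\theta)=Q+o_p(1)\xrightarrow{d}\chi_1^2 .
\]

For the two special cases, (\ref{sum}), (\ref{indep}) and Lemma \ref{count} give $U_n-\theta=s\sum_i y_i+\sum_i r_i=O_p(s)$. The value in (a) is thus $o_p(ns)$. The value in (b) is $o_p(\sqrt n)$, which suffices because $ns\ge\sigma_1\sqrt n$.
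\end{proof}

\begin{proof}[Proof of the Remark]
Replacing $h$ by $-h$ if necessary, assume $\theta<0$, and define $x$ as above. Here $ns=m\sigma_1\sqrt n$ and $U_n\xrightarrow{p}\theta$, so $x_{n+1}\to+\infty$ in probability. By Lemma \ref{count}, the vector $(x_1,\ldots,x_n)$ has the three properties in (\ref{indep}). With probability tending to one all $1+x_i$ are therefore positive, and then every feasible $w$ satisfies $\sum\ln\{w_i(1+x_i)\}\le\sum(w_i+w_ix_i-1)=0$. On this event,
\[
-\ln R(\theta)\ge\sum_{i=1}^{n+1}\ln(1+x_i)=O_p(1)+\ln(1+x_{n+1})\xrightarrow{p}\infty .\qedhere
\]
\end{proof}

\end{document}
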